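\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\newcommand{\cX}{\mathcal X}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{rem}[theorem]{Remark}

\title{\LARGE\bf On Solvability of Dissipative Differential-Algebraic Equations
without a Range Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

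\begin{document}
\maketitle

\begin{abstract}
We study linear differential-algebraic equations (DAEs) whose operator pencil is
dissipative in a Banach energy space. No range condition, kernel condition or
closed-range assumption is imposed, and solutions are understood in a mild sense,
through the closure of the associated linear relation. For each initial value in
the closure of the domain of this relation, and each integrable forcing term with
values in the energy space, we determine the exact life span of the solution. It
equals the exponential rate at which the distance from the data to the range of the
pencil decays along the positive integers. The solution is given by an explicit
inversion formula. The global homogeneous solutions form a contraction semigroup on
a closed subspace, which is described by a sharp M\"untz-type condition. For closed
pencils we characterize when the differentiable orbits come from classical
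solutions. These results contain the generation theorems of Alalabi, Bociu, Jacob
and Morris. For regular closed pencils whose energy space is a Hilbert space equal
to the closed range of $E$, we also characterize $(E,p)$-radiality for every $p$.
\end{abstract}

\section{Introduction}

Constraints turn many evolution equations into infinite-dimensional
differential-algebraic equations (DAEs). Incompressible flow, quasi-static
poroelasticity and circuits with distributed elements are standard examples
\cite{GR,MMW}. When further conditions are prescribed, such as an extra boundary
condition or a vanishing output, the system can be overdetermined. Some initial
values then admit no solution, and others admit one only for a finite time.

We consider the problem
\begin{equation}\label{dae}
\frac{d}{dt}Ex(t)=Bx(t)+f(t),\qquad 0\le t<T,\qquad (Ex)(0)=z_i ,
\end{equation}
where $\cX,\cZ$ are complex Banach spaces, $E\in\cL(\cX,\cZ)$, and
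$B:D(B)\subset\cX\to\cZ$ is linear. The motivating case is that of dissipative
Hamiltonian systems on Hilbert spaces, where $B=AQ$ and $Q^*E=E^*Q\ge0$.

Most existence theorems for \eqref{dae} assume that $sE-B$ is boundedly invertible
for some $s$. This is so in the radiality theory of Sviridyuk and Fedorov
\cite{SF}, in the dissipative theories of Jacob and Morris \cite{JM} and of Zwart
and Mehrmann \cite{ZM}, and in the approaches by pseudo-resolvents \cite{GR} and
integrated semigroups \cite{EJR}. Showalter \cite[Chapter~5]{Sh} needs surjectivity
only onto an energy space, and the theory of $m$-dissipative relations
\cite{FY,ACM} rests on a range condition of the same kind. Mehl, Mehrmann and
Wojtylak \cite{MMW} characterize uniqueness for dissipative Hamiltonian pencils that
may be singular.

Our starting point is the theorem of Alalabi, Bociu, Jacob and Morris
\cite[Theorem~3]{ABJM}. Let $Q$ be an isomorphism with $Q^*E=E^*Q\geq0$, let
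$\ran E$ be closed, and put $D=\{x\in D(AQ):AQx\in\ran E\}$. They obtain a
contraction semigroup on the dynamic subspace if
\begin{equation}\label{old}
\text{(i) }\ Q^*AQ|_D\text{ is dissipative},\qquad
\text{(ii) }\ \ker E\cap D=\{0\},\qquad
\text{(iii) }\ \ran E\subseteq\ran(E-AQ).
\end{equation}
In \cite[Theorem~19]{ABJM} they allow one layer of hidden constraints, and the range
condition becomes $\overline{ED}\subseteq\ran(E-AQ)$.

The aim of this paper is to keep dissipativity and to drop all the other hypotheses.
Solvability then depends on the individual data, and we determine how. Suppose that
the pencil is dissipative in an energy space $\cH$, and let
$D=\{x\in D(B):Bx\in\cH\}$. Theorem~\ref{main} states that, for
$z_i\in\overline{ED}$ and $f\in L^1(0,\infty;\cH)$, the life span of the solution is
exactly
\begin{equation}\label{intro}
\tau=\liminf_{n\to\infty}\ -\frac1n\log\dist_{\cH}\bigl(z_i+\widehat f(n),\,(nE-B)D\bigr),
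\end{equation}
where $\widehat f$ is the Laplace transform. Under the range condition (iii) the
distances in \eqref{intro} are all zero. Without it, every value
$\tau\in[0,\infty]$ occurs. Theorem~\ref{semigroup} identifies the largest subspace
on which the DAE generates a semigroup, and allows infinitely many layers of hidden
constraints. Solutions in these two theorems are generalized solutions
(Definition~\ref{def-sol}). For closed $B$, Theorem~\ref{recon} explains when $x$
itself can be recovered.

We also address the two questions raised in \cite[Section~5]{ABJM}: which conditions
lead to radiality of higher order, and whether the reconstruction of the algebraic
variable has to be bounded. Theorem~\ref{radial} answers the first for closed regular
dissipative pencils with closed $\ran E$ in the Hilbert space setting.
Proposition~\ref{radial-sub} answers the second for closed dissipative pencils whose
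reduced dynamics lift uniquely to classical solutions.

Several ideas are taken from earlier work. Exponentially small errors in the
resolvent equation have been tied to local Cauchy problems since Lyubich \cite{Ly};
see B\"aumer and Neubrander \cite{BN} and M\"uller \cite{Mu}. In that theory one has
to verify that the approximate solutions form a local Laplace transform, by growth
conditions in a complex region or by Widder-type conditions. The new point in
\eqref{intro} is that, under dissipativity, the size of the error at the integers
suffices. Our approximations come from the Phragm\'en--Doetsch inversion formula
\cite[Section~2.3]{ABHN}. Maximal subspaces on which an operator generates a
semigroup go back to Kantorovitz \cite{Ka} and deLaubenfels \cite{dL}. For $E=I$,
the description of our subspace by range conditions at \emph{all} $s>0$ is close to
their Hille--Yosida space, and we do not regard that special case as new. Distances
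to the range also appear in the generation theorem of Kobayashi \cite{Ko}. His
condition is imposed at every point of the closure of the domain, whereas
\eqref{intro} concerns a single datum.

Section~\ref{sec2} proves the life span formula. Section~\ref{sec3} treats semigroup
generation and classical solutions, compares the results with \cite{ABJM}, and gives
an example showing that they are sharp. Section~\ref{sec4} is devoted to radiality.

\medskip
\noindent\textit{Notation.}
We write $\cL(X,Y)$ for the bounded operators from $X$ to $Y$, and $\rho(E,B)$ for the
set of $s\in\mathbb C$ such that $sE-B:D(B)\to\cZ$ has an inverse in $\cL(\cZ,\cX)$.
A norm without subscript is that of $\cH$. Functions $f\in L^1(0,\infty;\cH)$ are
extended by zero to $\mathbb R$, and
$\widehat f(s)=\int_0^\infty e^{-st}f(t)\,dt$. We use $\log0=-\infty$ and
$e^{-\infty}=0$. All semigroups are strongly continuous.

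\section{Wellposedness without a Range Condition}\label{sec2}

The operator $B$ is not assumed to be closed or densely defined unless this is
stated.

\begin{defn}\label{def-diss}
An \emph{energy space} is a Banach space $\cH$, continuously embedded in $\cZ$, with
$\ran E\subseteq\cH$. Put $D:=\{x\in D(B):Bx\in\cH\}$. The pencil $(E,B)$ is
\emph{dissipative in $\cH$} if
\[
s\|Ex\|\le\|(sE-B)x\|,\qquad x\in D,\ s>0 .
\]
\end{defn}

The closed graph theorem gives $E\in\cL(\cX,\cH)$. For $\cH=\cZ$ this notion of
dissipativity is the one in \cite{JM}. If $\cH$ is a Hilbert space, expanding the
square shows that it is equivalent to $\Re\langle Bx,Ex\rangle_\cH\le0$ on $D$.

Let $(E,B)$ be dissipative in $\cH$. Taking closures in $\cH\times\cH$ and in $\cH$,
we define
\[
L:=\{(Ex,Bx):x\in D\},\qquad M:=\overline L,\qquad
\cH_0:=\overline{ED},\qquad \cR_s:=\overline{(sE-B)D}\quad(s>0).
\]
Note that $(sE-B)D=\cH\cap\ran(sE-B)$. By continuity,
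\begin{equation}\label{diss}
s\|u\|\le\|su-v\|\quad\text{and hence}\quad\|v\|\le2\|su-v\|,
\qquad (u,v)\in M,\ s>0 .
\end{equation}
Thus $(u,v)\mapsto su-v$ is an isomorphism of $M$ onto $\cR_s$. Its injectivity
yields
\begin{equation}\label{lift}
(u,v)\in M,\quad x\in D(B),\quad u-v=(E-B)x
\quad\Longrightarrow\quad x\in D,\quad (u,v)=(Ex,Bx).
\end{equation}

\begin{defn}\label{def-sol}
Let $0<T\le\infty$, $z_i\in\cH$ and $f\in L^1(0,\infty;\cH)$. A \emph{generalized
solution} of \eqref{dae} on $[0,T)$ is a function $z\in C([0,T);\cH)$ with
$z(0)=z_i$ and
\begin{equation}\label{sol}
Y(t):=\Bigl(\int_0^tz(\sigma)\,d\sigma,\ z(t)-z_i-\int_0^tf(\sigma)\,d\sigma\Bigr)\in M,
\qquad 0\le t<T .
\end{equation}
If $f$ is continuous on $[0,T)$, a \emph{classical solution} is a function
$x\in C([0,T);\cX)$ with values in $D$ such that $Ex\in C^1([0,T);\cH)$ and
\eqref{dae} holds.
\end{defn}

Condition \eqref{sol} is the integrated form of \eqref{dae} for $z=Ex$, with $L$
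replaced by its closure. If $x$ is a classical solution, then $Ex$ is a generalized
solution. If $E=I$, $\cH=\cZ$ and $B$ is closed, the generalized solutions are the
usual mild solutions.

We begin with the standard energy estimate and include its short proof.

\begin{lemma}\label{energy}
Let $(E,B)$ be dissipative in $\cH$.
\begin{enumerate}
\item If $u\in C^1([a,b];\cH)$, $g\in C([a,b];\cH)$ and $(u(t),u'(t)-g(t))\in M$ for
all $t$, then $\|u(b)\|\le\|u(a)\|+\int_a^b\|g(t)\|\,dt$.
\item Every generalized solution takes values in $\cH_0$ and satisfies
\begin{equation}\label{est}
\|z(t)\|\le\|z_i\|+\int_0^t\|f(\sigma)\|\,d\sigma .
\end{equation}
In particular, it is determined by $z_i$ and $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Let $\omega$ be the modulus of continuity of $u'$. For $a\le t-h<t\le b$,
inequality \eqref{diss} with $s=1/h$ gives
\[
\|u(t)\|\le\|u(t)-hu'(t)+hg(t)\|\le\|u(t-h)\|+h\|g(t)\|+h\,\omega(h).
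\]
Sum over an equidistant partition of $[a,b]$ and let $h\to0$.

2. The first component of $Y$ lies in the closed subspace $\cH_0$, and so does its
derivative $z$. Put $z_h(t)=h^{-1}\int_t^{t+h}z$ and $f_h(t)=h^{-1}\int_t^{t+h}f$.
Then
\[
\bigl(z_h(t),z_h'(t)-f_h(t)\bigr)=h^{-1}\bigl(Y(t+h)-Y(t)\bigr)\in M .
\]
Apply the first part and let $h\to0$. Since $z_h\to z$ pointwise and $f_h\to f$ in
$L^1$, we obtain \eqref{est}. Uniqueness follows by linearity.
\end{proof}

Solutions will be constructed by starting from rest at $t=-\infty$ and feeding in the
initial value as a short pulse. For $k\in\mathbb N$ and $t\in\mathbb R$, set
\begin{equation}\label{kernel}
c_{j,k}(t):=\frac{(-1)^{j-1}k\,e^{jkt}}{(j-1)!},\qquad
\varphi_k(t):=\sum_{j=1}^\infty c_{j,k}(t)=ke^{kt}e^{-e^{kt}},\qquad
\Phi_k(t):=1-e^{-e^{kt}} .
\end{equation}
Then $\Phi_k'=\varphi_k\ge0$, $\int_{\mathbb R}\varphi_k=1$ and
$\varphi_k(t)=k\varphi_1(kt)$. Hence $\varphi_k*f$ is continuous and converges to $f$
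in $L^1(\mathbb R;\cH)$. Also, $\Phi_1-\mathbf 1_{(0,\infty)}$ is integrable, so
$\Phi_k-\mathbf 1_{(0,\infty)}\to0$ in $L^1(\mathbb R)$ by scaling.

\begin{lemma}\label{exist}
Let $(E,B)$ be dissipative in $\cH$, $z_i\in\cH_0$, $f\in L^1(0,\infty;\cH)$ and
$0<b<\infty$. Suppose that $u_k\in C^1((-\infty,b];\cH)$ and
$\varepsilon_k\in C((-\infty,b];\cH)$ satisfy
\begin{equation}\label{approx}
\bigl(u_k(t),\ u_k'(t)-\varphi_k(t)z_i-(\varphi_k*f)(t)-\varepsilon_k(t)\bigr)\in M,
\qquad t\le b ,
\end{equation}
that $u_k(t)\to0$ as $t\to-\infty$ for each $k$, and that
$\int_{-\infty}^b\|\varepsilon_k\|\to0$ as $k\to\infty$. Then there is a generalized
solution $z$ on $[0,b)$, and $u_k\to z$ locally uniformly on $(0,b)$.
\end{lemma}

\begin{proof}
Fix $y\in D$ and put
\[
w_k:=u_k-\Phi_kEy,\qquad
g_k:=\varphi_k\,(z_i-Ey)+\Phi_kBy+\varphi_k*f+\varepsilon_k .
\]
Subtracting $\Phi_k(t)(Ey,By)$ from \eqref{approx} gives $(w_k,w_k'-g_k)\in M$. We
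apply Lemma~\ref{energy} to $w_k-w_l$ on $[a,t]$ and let $a\to-\infty$. Since
$\Phi_k-\Phi_l$, $\varphi_k*f-\varphi_l*f$ and $\varepsilon_k-\varepsilon_l$ tend to
zero in $L^1(-\infty,b)$,
\[
\limsup_{k,l\to\infty}\ \sup_{t\le b}\|w_k(t)-w_l(t)\|
\le\limsup_{k,l\to\infty}\int_{-\infty}^b\|g_k-g_l\|\le2\|z_i-Ey\| .
\]
For $\widetilde u_k:=u_k-\Phi_kz_i=w_k-\Phi_k\,(z_i-Ey)$ it follows that
\[
\limsup_{k,l\to\infty}\ \sup_{t\le b}\|\widetilde u_k(t)-\widetilde u_l(t)\|\le3\|z_i-Ey\| .
\]
The left side does not depend on $y$, and the right side can be made arbitrarily
small because $z_i\in\cH_0$. Thus $\widetilde u_k$ converges uniformly on
$(-\infty,b]$ to a continuous function $w$.

For $t<0$, Lemma~\ref{energy} and \eqref{approx} give
\[
\|u_k(t)\|\le\Phi_k(t)\|z_i\|+\int_{-\infty}^t\|\varphi_k*f\|
+\int_{-\infty}^t\|\varepsilon_k\|\longrightarrow0 ,
\]
because $\Phi_k(t)\to0$ and $f=0$ on $(-\infty,0)$. Hence $w=0$ on $(-\infty,0)$, and
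$w(0)=0$ by continuity. Define $z:=z_i+w$ on $[0,b]$. Then $z(0)=z_i$, and
$u_k\to z$ uniformly on $[a,b]$ for each $a\in(0,b)$. Moreover, the $u_k$ are
uniformly bounded on $[-1,b]$.

Finally, let $0<t<b$ and integrate \eqref{approx} over $[-1,t]$. The integral lies in
$M$. Its first component tends to $\int_0^tz$ by dominated convergence. Its second
component is
\[
u_k(t)-u_k(-1)-\bigl(\Phi_k(t)-\Phi_k(-1)\bigr)z_i
-\int_{-1}^t(\varphi_k*f+\varepsilon_k),
\]
which tends to $z(t)-z_i-\int_0^tf$. As $M$ is closed, \eqref{sol} holds.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $(E,B)$ be dissipative in $\cH$, let $z_i\in\cH$ and $f\in L^1(0,\infty;\cH)$.
Define
\[
\delta(s):=\inf_{x\in D}\bigl\|(sE-B)x-z_i-\widehat f(s)\bigr\|\quad(s>0),
\qquad
\tau:=\liminf_{\mathbb N\ni n\to\infty}\ -\frac{\log\delta(n)}{n}\in[0,\infty].
\]
\begin{enumerate}
\item For $0<T\le\infty$, problem \eqref{dae} has a generalized solution on $[0,T)$
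if and only if $z_i\in\cH_0$ and $T\le\tau$. The solution is unique and satisfies
\eqref{est}.
\item If $z_i\in\cH_0$, then
$\delta(s)\le e^{-s\tau}\bigl(\|z_i\|+\|f\|_{L^1}\bigr)$ for every $s>0$.
\item Let $z_i\in\cH_0$ and $\tau>0$. Choose any $x_n\in D$ with
$\|(nE-B)x_n-z_i-\widehat f(n)\|\le\delta(n)+e^{-n^2}$. Then, locally uniformly for
$0<t<\tau$,
\begin{equation}\label{formula}
z(t)=\lim_{k\to\infty}\ k\sum_{j=1}^\infty\frac{(-1)^{j-1}}{(j-1)!}\,e^{jkt}\,Ex_{jk}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Put $C_0:=\|z_i\|+\|f\|_{L^1}$. The choice $x=0$ shows that $\delta(s)\le C_0$, so
$\tau\ge0$. Uniqueness, the estimate \eqref{est} and the necessity of $z_i\in\cH_0$
are contained in Lemma~\ref{energy}.

We first show that $T\le\tau$ is necessary. Let $z$ be a generalized solution on
$[0,T)$, and let $t<T$ and $s>0$. The element
$e^{-st}Y(t)+s\int_0^te^{-s\sigma}Y(\sigma)\,d\sigma$ belongs to $M$. Integration by
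parts shows that it equals
\[
\Bigl(u,\ su+e^{-st}z(t)-z_i-\int_0^te^{-s\sigma}f(\sigma)\,d\sigma\Bigr),
\qquad u:=\int_0^te^{-s\sigma}z(\sigma)\,d\sigma .
\]
Therefore $z_i+\int_0^te^{-s\sigma}f(\sigma)\,d\sigma-e^{-st}z(t)\in\cR_s$. Since
$\delta(s)=\dist(z_i+\widehat f(s),\cR_s)$, estimate \eqref{est} gives
\begin{equation}\label{decay}
\delta(s)\le e^{-st}\|z(t)\|+e^{-st}\int_t^\infty\|f(\sigma)\|\,d\sigma\le C_0e^{-st}.
\end{equation}
This holds for all $t<T$, and so $\tau\ge T$.

Conversely, let $z_i\in\cH_0$ and $0<b<c<\tau$. Choose $x_n$ as in the third
statement and put $r_n:=(nE-B)x_n-z_i-\widehat f(n)$. By the definition of $\tau$,
there is $C$ with $\|r_n\|\le Ce^{-cn}$ for all $n\ge1$. In particular the sequence
$(nE-B)x_n$ is bounded in $\cH$, and by \eqref{diss} so are $Ex_n$ and $Bx_n$.
Consequently the series
\[
u_k(t):=\sum_{j=1}^\infty c_{j,k}(t)Ex_{jk},\qquad
v_k(t):=\sum_{j=1}^\infty c_{j,k}(t)Bx_{jk}
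\]
and their termwise derivatives converge absolutely and uniformly on $(-\infty,b]$.
We have $(u_k(t),v_k(t))\in M$, and $u_k(t)\to0$ as $t\to-\infty$. Because
$c_{j,k}'=jk\,c_{j,k}$,
\[
u_k'(t)-v_k(t)=\sum_{j=1}^\infty c_{j,k}(t)\bigl(z_i+\widehat f(jk)+r_{jk}\bigr)
=\varphi_k(t)z_i+(\varphi_k*f)(t)+\varepsilon_k(t),
\]
where $\varepsilon_k:=\sum_jc_{j,k}\,r_{jk}$ is continuous. For the middle term we used
$c_{j,k}(t)e^{-jk\sigma}=c_{j,k}(t-\sigma)$. Sum and integral may be interchanged,
since $\sum_j|c_{j,k}(t-\sigma)|\le ke^{kt}e^{e^{kt}}$ for $\sigma\ge0$. The error
satisfies
\[
\int_{-\infty}^b\|\varepsilon_k(t)\|\,dt
\le C\sum_{j=1}^\infty\frac{e^{-jk(c-b)}}{j!}
=C\bigl(\exp(e^{-k(c-b)})-1\bigr)\longrightarrow0 .
\]
Lemma~\ref{exist} now yields a generalized solution on $[0,b)$, given by
\eqref{formula} on $(0,b)$. By uniqueness, the solutions for different $b<\tau$ fit
together to a solution on $[0,\tau)$. This proves the first and third statements.

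The second statement is trivial if $\tau=0$. Otherwise it follows by letting
$t\to\tau$ in \eqref{decay}.
\end{proof}

\begin{rem}
Dissipativity, the only hypothesis on the pencil, is necessary for \eqref{est}.
Indeed, for $x\in D$ and $s>0$, the function $e^{st}x$ is a classical solution on
$[0,1)$ with $f(t)=\mathbf 1_{[0,1]}(t)e^{st}(sE-B)x$. For this solution
\eqref{est} reduces to $s\|Ex\|\le\|(sE-B)x\|$.
\end{rem}

\section{Semigroup Generation on the Consistent Subspace}\label{sec3}

Let $\cH_\infty$ be the set of all $z_i$ for which \eqref{dae} with $f=0$ has a
generalized solution on $[0,\infty)$. By \eqref{diss}, the formula
\[
V(u-v):=u,\qquad (u,v)\in M,
\]
defines a contraction $V:\cR_1\to\cH_0$. It is one step of the implicit Euler method.
Starting from $\cH_0$, we set
\[
\cH_{k+1}:=\{z\in\cH_0\cap\cR_1:\ Vz\in\cH_k\},\qquad k\ge0 .
\]
By induction these subspaces are closed and decreasing. They record the successive
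hidden constraints, in the manner of the Wong sequences used for regular pencils in
\cite{TW}.

We shall need the full M\"untz theorem in $L^1$.

\begin{proposition}[Borwein and Erd\'elyi \cite{BE}]\label{muntz}
Let $s_1,s_2,\dots$ be distinct positive numbers. The span of the functions
$\xi^{s_j-1}$ is dense in $L^1(0,1)$ if and only if $\sum_js_j/(1+s_j^2)=\infty$.
\end{proposition}

\begin{theorem}\label{semigroup}
Let $(E,B)$ be dissipative in $\cH$.
\begin{enumerate}
\item The set $\cH_\infty$ is a closed subspace of $\cH$, and
$M\cap(\cH_\infty\times\cH_\infty)$ is the graph of an operator $G$ that generates a
contraction semigroup $(S(t))_{t\ge0}$ on $\cH_\infty$. Its orbits are exactly the
generalized solutions on $[0,\infty)$ with $f=0$.
\item If $\Lambda\subseteq(0,\infty)$ satisfies
$\sum_{s\in\Lambda}s/(1+s^2)=\infty$, then
$\cH_\infty=\cH_0\cap\bigcap_{s\in\Lambda}\cR_s$.
\item $\cH_\infty=\bigcap_{k\ge0}\cH_k$.
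\end{enumerate}
\end{theorem}

\begin{proof}
1. The first two statements of Theorem~\ref{main} show that
\begin{equation}\label{Hinf}
\cH_\infty=\cH_0\cap\bigcap_{s>0}\cR_s ,
\end{equation}
which is a closed subspace. For $z_i\in\cH_\infty$, let $S(t)z_i$ be the value of the
solution at time $t$. Time shifts of homogeneous solutions are solutions, so $S(t)$
maps $\cH_\infty$ into itself. By Lemma~\ref{energy}, $S$ is a contraction semigroup.
Let $G$ be its generator.

If $z_i\in D(G)$, then $Y(t)/t\to(z_i,Gz_i)$ as $t\to0$. Thus the graph of $G$ lies
in $M$. Conversely, let $(u,v)\in M$ with $u,v\in\cH_\infty$, and put
$w:=(I-G)^{-1}(u-v)$. Then $(w,Gw)\in M$ and $w-Gw=u-v$. By \eqref{diss},
$(u,v)=(w,Gw)$.

2. One inclusion follows from \eqref{Hinf}. For the other, let $z_i\in\cH_0$ belong
to $\cR_s$ for all $s\in\Lambda$, and choose $y_s$ with $(y_s,sy_s-z_i)\in M$. Passing
to a subset, we may assume that $\Lambda$ is countable. Fix $b>0$. The map that sends
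$g$ to $\xi\mapsto g(b+\log\xi)/\xi$ is an isometry of $L^1(-\infty,b)$ onto
$L^1(0,1)$, and it takes $e^{st}$ to $e^{sb}\xi^{s-1}$. By Proposition~\ref{muntz},
there are finite sums $p_k(t)=\sum_{s\in\Lambda}a_{k,s}e^{st}$ with
$\|p_k-\varphi_k\|_{L^1(-\infty,b)}\to0$. The functions
\[
u_k(t):=\sum_{s\in\Lambda}a_{k,s}e^{st}y_s,\qquad
\varepsilon_k:=(p_k-\varphi_k)z_i
\]
satisfy the hypotheses of Lemma~\ref{exist} with $f=0$. Since $b$ is arbitrary,
$z_i\in\cH_\infty$.

3. On $\cH_\infty$ we have $V=(I-G)^{-1}$. Hence $\cH_\infty\subseteq\cH_k$ for all
$k$, by induction. Conversely, let $z\in\bigcap_k\cH_k$. Then $z_n:=V^nz$ is defined
for all $n\ge0$, with $\|z_n\|\le\|z\|$ and $(z_{n+1},z_{n+1}-z_n)\in M$. For
$0<s<2$, put $u:=\sum_{n\ge0}(1-s)^nz_{n+1}$. Then
\[
(u,\,su-z)=\sum_{n\ge0}(1-s)^n(z_{n+1},\,z_{n+1}-z_n)\in M .
\]
Thus $z\in\cR_s$, and the second statement applies with $\Lambda=(0,2)$.
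\end{proof}

The space $\cH_\infty$ cannot be enlarged. If a semigroup on a closed subspace of
$\cH$ has a generator whose graph lies in $M$, then its orbits are generalized
solutions, and so the subspace is contained in $\cH_\infty$.

We turn to the recovery of $x$. We use the Bartle--Graves theorem \cite{BG}: a
bounded linear surjection between Banach spaces has a continuous, possibly nonlinear,
right inverse that vanishes at $0$.

\begin{theorem}\label{recon}
Let $(E,B)$ be dissipative in $\cH$, and let $B$ be closed.
\begin{enumerate}
\item Two classical solutions with the same data differ by a function with values in
$\ker E\cap\ker B$.
\item Let $f=0$. A classical solution on $[0,\infty)$ can exist only if
$z_i\in D(G)$. It exists for every $z_i\in D(G)$ if and only if
$\cH_\infty\subseteq\ran(E-B)$.
\item Suppose that $\cH\cap\ran(E-B)$ is closed in $\cH$. Then $M=L$. For each
generalized solution $z$ on $[0,T)$ there is $y\in C([0,T);\cX)$, with values in $D$
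and $y(0)=0$, such that
\[
Ey(t)=\int_0^tz(\sigma)\,d\sigma,\qquad z(t)=z_i+By(t)+\int_0^tf(\sigma)\,d\sigma .
\]
If $z$ is $C^1$ and $f$ is continuous on $[0,T)$, then $z=Ex$ for a classical
solution $x$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. The difference $x$ satisfies $Ex=0$ by Lemma~\ref{energy}. Hence $Bx=(Ex)'=0$.

For the other statements, equip $D$ with the graph norm $\|x\|_\cX+\|Bx\|$. It is a
Banach space, and $\Pi x:=(Ex,Bx)$ is bounded from $D$ to $\cH\times\cH$. If
$M'\subseteq L$ is a closed subspace of $\cH\times\cH$, then $\Pi$ maps the Banach
space $\Pi^{-1}M'$ onto $M'$. It therefore has a continuous right inverse
$\Gamma:M'\to D$ with $\Gamma(0)=0$.

2. If $x$ is a classical solution on $[0,\infty)$, then $Ex=S(\cdot)z_i$ is
differentiable. Thus $z_i\in D(G)$ and $(I-G)z_i=(E-B)x(0)$. If this happens for all
$z_i\in D(G)$, then $\cH_\infty=\ran(I-G)\subseteq\ran(E-B)$. Conversely, this
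inclusion and \eqref{lift} show that the graph $M'$ of $G$ lies in $L$. Then
$x(t):=\Gamma(S(t)z_i,S(t)Gz_i)$ is a classical solution.

3. Here $\cR_1\subseteq\ran(E-B)$, so $M=L$ by \eqref{lift}. Take $M'=M$ and
$y:=\Gamma\circ Y$. If $z$ is $C^1$ and $f$ is continuous, then
$Y'=(z,z'-f)$ is continuous with values in $M$, and we take $x:=\Gamma\circ Y'$.
\end{proof}

\begin{rem}
The hypothesis of the third statement holds whenever $\ran(E-B)$ is closed in $\cZ$.
The distributional derivative $x=y'$ then solves the differential equation in
\eqref{dae}. Some such hypothesis is needed. On $\ell^2\times\ell^2$, let
$E(p,y)=(p,0)$ and $B(p,y)=(0,p-Ky)$, where $K=\operatorname{diag}(1/n)$, and let
$\cH=\ran E$. Then $\cH_\infty=\cH$ and $G=0$, but a classical solution starts at
$(p,0)$ only if $p\in\ran K$.
\end{rem}

The next lemma records what happens when a range condition does hold. This is the
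familiar situation of $m$-dissipative relations \cite{FY,ACM}.

\begin{lemma}\label{range}
Let $(E,B)$ be dissipative in $\cH$.
\begin{enumerate}
\item If $\cH_0\subseteq\ran(E-B)$, then $\cH_\infty=\cH_0$, and the graph of $G$ is
$\{(Ex,Bx):x\in D,\ Bx\in\cH_0\}$.
\item If $\cH$ is a Hilbert space and $\cH\subseteq\ran(E-B)$, then
$\cH_0^\perp=B(\ker E\cap D)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. We have $\cH_0\subseteq\cR_1$, so $\cH_k=\cH_0$ for all $k$. Now use
Theorem~\ref{semigroup} and \eqref{lift}.

2. Let $y\in\ker E\cap D$ and $x\in D$. Then
$\Re\langle Bx+\alpha By,Ex\rangle_\cH\le0$ for all $\alpha\in\mathbb C$, which forces
$By\perp Ex$. Conversely, write $v\in\cH_0^\perp$ as $v=(E-B)x$ with $x\in D$. Then
$0=\Re\langle v,Ex\rangle_\cH\ge\|Ex\|^2$. Hence $x\in\ker E$ and $v=B(-x)$.
\end{proof}

\subsection{Dissipative Hamiltonian Systems}

Let $\cX,\cZ$ be Hilbert spaces, $Q\in\cL(\cX,\cZ)$, and $B=AQ$ with a linear operator
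$A$ in $\cZ$. In place of the invertibility of $Q$ we only require that
\begin{equation}\label{ham}
Q^*E=E^*Q\ge\gamma E^*E\qquad\text{for some }\gamma>0 .
\end{equation}
This holds if $Q$ is an isomorphism and $Q^*E=E^*Q\ge0$. In that case
$N:=EQ^{-1}=Q^{-*}(Q^*E)Q^{-1}$ is nonnegative, and
$E^*E=Q^*N^2Q\le\|N\|_{\cL(\cZ)}Q^*E$. The energy space below is a version of
Showalter's \cite[Chapter~5]{Sh}.

\begin{cor}\label{cor-ham}
Assume \eqref{ham}. There is a Hilbert energy space $\cH$ in which $\ran E$ is dense
and
\begin{equation}\label{pair}
\langle z,Ex\rangle_\cH=\langle z,Qx\rangle_\cZ,\qquad z\in\cH,\ x\in\cX .
\end{equation}
If $\ran E$ is closed, then $\cH=\ran E$. Suppose that
$\Re\langle AQx,Qx\rangle_\cZ\le0$ whenever $x\in D(AQ)$ and $AQx\in\cH$. Then
Theorems~\ref{main} and~\ref{semigroup} apply to $(E,AQ)$. If $A$ is closed, so does
Theorem~\ref{recon}.
\end{cor}

\begin{proof}
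Let $\Theta:=(Q^*E)^{1/2}$ and $\cX_1:=\overline{\ran\Theta}$. By \eqref{ham}, the map
$\Theta x\mapsto Ex$ extends to an operator $W\in\cL(\cX_1,\cZ)$. From
$Q^*W\Theta=\Theta^2$ we get $Q^*W=\Theta|_{\cX_1}$, so $W$ is injective. Put
$\cH:=\ran W$ and $\|Wu\|:=\|u\|_\cX$. This is an energy space in which
$\ran E=W(\ran\Theta)$ is dense, and
\[
\langle Wu,Ex\rangle_\cH=\langle u,\Theta x\rangle_\cX
=\langle Q^*Wu,x\rangle_\cX=\langle Wu,Qx\rangle_\cZ .
\]
Since $\cH$ lies between $\ran E$ and its closure in $\cZ$, it equals $\ran E$ when
this range is closed. Taking $z=AQx$ in \eqref{pair} shows that the pencil is
dissipative in $\cH$. Finally, $AQ$ is closed if $A$ is.
\end{proof}

\begin{rem}
Let $Q$ be an isomorphism and $\ran E$ be closed, as in \cite{ABJM}. Then $E$ is a
unitary map from $\cX_1=\ran(Q^*E)$, with the inner product
$\langle x,Q^*Ey\rangle_\cX$, onto $\cH$. Our space $D$ is the one in \eqref{old}, and
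Corollary~\ref{cor-ham} needs only condition (i).

If (ii) and (iii) also hold, Lemma~\ref{range} gives $\cH_\infty=\cH_0=\cH$ and
$GEx=AQx$ for $x\in D$. Thus $E$ carries the reduced operator $A_r$ of
\cite[Theorem~3]{ABJM} to $G$, and that theorem follows.

The third assumption of \cite[Theorem~19]{ABJM} reads $\cH_0\subseteq\ran(E-AQ)$.
Under it, Lemma~\ref{range} identifies the operator $A_0$ of that theorem with $G$.
So that result follows as well, and its second assumption is not needed.
\end{rem}

In the following example $\ran E$ is not closed and both range conditions of
\cite{ABJM} fail.

\begin{example}\label{transport}
Consider the overdetermined transport equation
\[
\partial_t(\mu p)=\partial_\xi p\quad\text{on }\mathbb R,\qquad p(t,0)=0,\qquad
\mu(\xi)=\min\{1,|\xi|\}.
\]
Here $\cX=\cZ=L^2(\mathbb R)$, $Q=I$, $Ep=\mu p$, and $Ap=p'$ on
$\{p\in H^1(\mathbb R):p(0)=0\}$. The operator $A$ is closed and skew-symmetric. The
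energy space is $\cH=\sqrt\mu\,L^2(\mathbb R)$, with $\|z\|^2=\int|z|^2/\mu$.

Put $\theta(\xi):=\int_0^\xi\mu$. The map $Uq:=\mu\cdot(q\circ\theta)$ is unitary from
$L^2(\mathbb R)$ onto $\cH$. The space $D$ consists of the functions
$p=q\circ\theta$ with $q\in H^1(\mathbb R)$ and $q(0)=0$, and for these $Ep=Uq$ and
$Ap=Uq'$. Hence $L$ is closed and $\cH_0=\cH$. The only solution of $sq-q'=q_i$ in
$H^1(\mathbb R)$ is $q(\eta)=\int_\eta^\infty e^{-s(\sigma-\eta)}q_i(\sigma)\,d\sigma$.
So, for $z_i=Uq_i$ and $f=0$,
\[
\delta(s)=\sqrt{2s}\,\Bigl|\int_0^\infty e^{-s\eta}q_i(\eta)\,d\eta\Bigr| .
\]
If $z$ is a generalized solution, then $U^{-1}z$ is a mild solution for the
translation group, so $z(t)=Uq_i(\cdot+t)$. Condition \eqref{sol} then says that
$\int_0^tq_i=0$ for $t<T$. We draw three conclusions.
\begin{enumerate}
\item The life span is $\tau=\sup\{t\ge0:q_i=0\text{ a.e.\ on }(0,t)\}$. It takes
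every value in $[0,\infty]$, and $\cH_\infty=UL^2(-\infty,0)$.
\item Iterating the solution formula with $s=1$ gives
\[
\cH_k=\Bigl\{Uq:\int_0^\infty\eta^je^{-\eta}q(\eta)\,d\eta=0\text{ for }0\le j<k\Bigr\}.
\]
This sequence decreases strictly, so there are infinitely many hidden constraints.
\item The condition on $\Lambda$ in Theorem~\ref{semigroup} cannot be weakened. If
$\sum_{s\in\Lambda}s/(1+s^2)<\infty$, let $\beta$ be the Blaschke product of the right
half-plane with zero set $\Lambda$. By the Paley--Wiener theorem, $\beta(s)/(1+s)$ is
the Laplace transform of some nonzero $q_i\in L^2(0,\infty)$. Then $Uq_i\in\cR_s$ for
all $s\in\Lambda$, but $Uq_i\notin\cH_\infty$.
\end{enumerate}
\end{example}

\section{\texorpdfstring{$(E,p)$}{(E,p)}-radiality theory}\label{sec4}

For $s\in\rho(E,B)$, write $R^E(s):=(sE-B)^{-1}E$ and $L^E(s):=E(sE-B)^{-1}$. We use
the notion of \cite{SF}, with growth bound zero as in \cite{ABJM}.

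\begin{defn}
Let $p\ge0$ be an integer. The operator $B$ is \emph{$(E,p)$-radial} if
$(0,\infty)\subseteq\rho(E,B)$ and there is $K>0$ such that
\[
\bigl\|\bigl(R^E(s_0)\cdots R^E(s_p)\bigr)^n\bigr\|_{\cL(\cX)}\le\frac K{(s_0\cdots s_p)^n},
\qquad
\bigl\|\bigl(L^E(s_0)\cdots L^E(s_p)\bigr)^n\bigr\|_{\cL(\cZ)}\le\frac K{(s_0\cdots s_p)^n}
\]
for all $n\ge1$ and $s_0,\dots,s_p>0$. For $p=0$ it is called \emph{$E$-radial}.
\end{defn}

In this section $(E,B)$ is dissipative in $\cH$, the operator $B$ is closed, and
\begin{equation}\label{standing}
\ker E\cap\ker B=\{0\},\qquad\cH_\infty\subseteq\ran(E-B).
\end{equation}
By Theorem~\ref{recon}, each $z_i\in D(G)$ then has exactly one global homogeneous
classical solution. Let
\[
D_c:=\{x\in D:\ Ex\in\cH_\infty,\ Bx\in\cH_\infty\}.
\]
This is a closed subspace of $D$ for the graph norm. By \eqref{standing} and
\eqref{lift}, the map $x\mapsto(Ex,Bx)$ is a bounded bijection from $D_c$ onto the
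graph of $G$. We thus obtain a \emph{reconstruction operator}
\[
J:D(G)\to D_c,\qquad EJz=z,\quad BJz=Gz,
\]
which is an isomorphism for the graph norms. The global homogeneous classical
solutions are the functions $x(t)=JS(t)z$ with $z\in D(G)$.

Theorems 16 and 20 of \cite{ABJM} give $E$-radiality on suitable subspaces under
assumptions which make $J$ bounded from the norm of $\cH$ to that of $\cX$. This
boundedness can be dispensed with.

\begin{proposition}\label{radial-sub}
Let $B$ be closed, let $(E,B)$ be dissipative in $\cH$, and assume \eqref{standing}.
Let $B_c:=B|_{D_c}$, and let $\cX_c$ be the closure of $D_c$ in $\cX$.
\begin{enumerate}
\item $B_c$ is $E$-radial with respect to $D_c$, with the graph norm, and
$\cH_\infty$.
\item With respect to $\cX_c$ and $\cH_\infty$, the following are equivalent:
\begin{enumerate}
\item $B_c$ is $E$-radial;
\item $B_c$ is $(E,p)$-radial for some $p$;
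\item there is $K$ with $\|x(t)\|_\cX\le K\|x(0)\|_\cX$ for all $t\geq0$ and all
global homogeneous classical solutions $x$.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
Since $E\in\cL(\cX,\cH)$, we have $E\cX_c\subseteq\cH_\infty$. It follows that $B_c$
is closed and densely defined from $\cX_c$ to $\cH_\infty$. For $s>0$ we have
$(sE-B_c)^{-1}=J(s-G)^{-1}$. The resolvents of the restricted pencil therefore satisfy
\[
L^E(s)=(s-G)^{-1},\qquad R^E(s)Jz=J(s-G)^{-1}z\quad(z\in D(G)).
\]
The left estimates always hold. As $s(s-G)^{-1}$ is a contraction for the graph norm
of $G$, the first statement follows.

Clearly (a) implies (b). Assume (b), and let $z\in D(G)$ and $t>0$. For multiples $m$
of $p+1$,
\[
\bigl\|J\,(m/t)^m(m/t-G)^{-m}z\bigr\|_\cX\le K\|Jz\|_\cX .
\]
By Euler's formula for semigroups, $(m/t)^m(m/t-G)^{-m}z\to S(t)z$ in the graph norm.
This gives (c). Finally, (c) implies
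\[
\|R^E(s)^nJz\|_\cX
=\Bigl\|\int_0^\infty\frac{t^{n-1}e^{-st}}{(n-1)!}\,JS(t)z\,dt\Bigr\|_\cX
\le\frac K{s^n}\|Jz\|_\cX .
\]
Since $D_c$ is dense in $\cX_c$, we obtain (a).
\end{proof}

On the original spaces the situation is different. There bounded reconstruction is
necessary for radiality of any order.

\begin{theorem}\label{radial}
Let $B$ be closed and $1\in\rho(E,B)$. Suppose that $\cH=\ran E$ is closed in $\cZ$,
that $\cH$ is a Hilbert space, and that $(E,B)$ is dissipative in $\cH$. Let $P$ be the
orthogonal projection of $\cH$ onto $\cH_0$.
\begin{enumerate}
\item $B$ is $E$-radial if and only if $E\,D(B)=ED$ and there is $C$ with
$\|x\|_\cX\le C\|Ex\|$ for all $x\in D$.
\item Let $p\ge1$. Then $B$ is $(E,p)$-radial if and only if $PE\,D(B)=ED$ and there is
$C$ with $\|x\|_\cX\le C\|Ex\|$ for all $x\in D$ such that $Bx\in\cH_0$.
\end{enumerate}
In particular, if $B$ is radial of some order, then it is $(E,1)$-radial.
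\end{theorem}

\begin{proof}
The norms of $\cH$ and $\cZ$ are equivalent on $\cH$. Condition \eqref{standing}
holds, and Lemma~\ref{range} gives $\cH_\infty=\cH_0$. Thus
$D_c=\{x\in D:Bx\in\cH_0\}$.

We first compute the resolvents. Let $s>0$. If $(sE-B)x=0$, then $x\in D$ and
dissipativity gives $Ex=0$. Hence $(E-B)x=0$ and $x=0$. By Lemma~\ref{range},
$(E-B)^{-1}$ maps $\cH_0^\perp$ into $\ker E$. So for $h\in\cH$ the equation
$(sE-B)x=h$ has the solution
\begin{equation}\label{res}
x=(E-B)^{-1}(I-P)h+J(s-G)^{-1}Ph,\qquad\text{with}\quad Ex=(s-G)^{-1}Ph .
\end{equation}
Since $D=(E-B)^{-1}\cH$, this shows that $ED=D(G)$. Put
$F:=E(E-B)^{-1}\in\cL(\cZ,\cH)$, so that $\ran F=E\,D(B)$. Every $z\in\cZ$ satisfies
\[
z=(sE-B)(E-B)^{-1}z+(1-s)Fz .
\]
Hence $sE-B$ is surjective, and $s\in\rho(E,B)$ by the closed graph theorem. Applying
$L^E(s)$ to the last identity and using \eqref{res}, we find
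\begin{equation}\label{RL}
\begin{aligned}
R^E(s)&=(E-B)^{-1}(I-P)E+J(s-G)^{-1}PE,\\
L^E(s)&=(I-P)F+(I-G)(s-G)^{-1}PF .
\end{aligned}
\end{equation}
Let $\Omega:=(s_1-G)^{-1}\cdots(s_m-G)^{-1}$. From \eqref{res} and \eqref{RL},
\begin{equation}\label{prod}
R^E(s_1)\cdots R^E(s_m)=J\,\Omega PE,\qquad
L^E(s_1)\cdots L^E(s_m)=(I-G)\,\Omega PF
\end{equation}
for $m\ge2$. If $P=I$, these formulas also hold for $m=1$.

The two conditions in the second statement are equivalent to
\begin{equation}\label{cond}
\ran(PF)\subseteq D(G),\qquad \|Jz\|_\cX\le C\|z\|\quad(z\in D(G)).
\end{equation}
Assume \eqref{cond}. Then $(I-G)PF$ is bounded by the closed graph theorem, and the
second product in \eqref{prod} equals $\Omega(I-G)PF$. Since the norm of $\Omega$ is
at most $(s_1\cdots s_m)^{-1}$, the operator $B$ is $(E,p)$-radial for every $p\ge1$.

Conversely, let $B$ be $(E,p)$-radial with $p\ge1$, and put
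$\Omega_s:=s^{p+1}(s-G)^{-p-1}$. As $s\to\infty$, $\Omega_s$ tends to $I$ strongly on
$\cH_0$, and also on $D(G)$ with the graph norm. The map $E:\cX\to\cH$ is onto. By the
open mapping theorem and \eqref{prod}, there is $C$ with
$\|J\Omega_sz\|_\cX\le C\|z\|$ for all $z\in\cH_0$ and $s>0$. For $z\in D(G)$ we let
$s\to\infty$ and get $\|Jz\|_\cX\le C\|z\|$. Next, let $w\in\ran(PF)$. Then
$\Omega_sw\to w$, and $(I-G)\Omega_sw$ is bounded by \eqref{prod}. Along a sequence
$s\to\infty$ the latter converges weakly. The graph of $G$ is weakly closed, so
$w\in D(G)$. This proves \eqref{cond} and the second statement.

For the first statement we show that each side implies $P=I$. If the inequality holds
on $D$, then $\ker E\cap D=\{0\}$, and $P=I$ by Lemma~\ref{range}. If $B$ is
$E$-radial, then $R^E(s)\to0$ as $s\to\infty$. Also $(s-G)^{-1}z\to0$ in the graph
norm for each $z\in\cH_0$. So \eqref{RL} gives $(I-P)E=0$, that is, $P=I$. Once $P=I$,
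we have $D_c=D$ and \eqref{prod} holds for $m=1$. The preceding two paragraphs then
apply with $p=0$.
\end{proof}

For $E\ge0$ and $B$ dissipative on its whole domain, the last assertion of the theorem
is consistent with the known bound $2$ on the resolvent and nilpotency indices
\cite[Theorem~3.3 and Remark~6.4]{EJMRT}. Order one does occur. On $\mathbb C^2$, let
$E(x_1,x_2)=(x_1,0)$ and $B(x_1,x_2)=(x_2,-x_1)$. Then $D=\ker E$, $\cH_0=\{0\}$ and
$D_c=\{0\}$, so $B$ is $(E,1)$-radial but not $E$-radial.

\begin{example}
Let $\Delta$ be the Dirichlet Laplacian in $L^2(0,1)$. On $\cX=\cZ=L^2(0,1)^2$, put
\[
E(p,y)=(p,0),\qquad B(p,y)=(\Delta p+y,\,-\Delta p+y),\qquad
D(B)=D(\Delta)\times L^2(0,1).
\]
It is shown in \cite[Example~15]{ABJM} that this pencil satisfies \eqref{old} and is
not $E$-radial. The operator $B$ is closed, and $1\in\rho(E,B)$ because $I-2\Delta$ is
invertible. Identifying $\cH$ with $L^2(0,1)$, we have $G=2\Delta$ and
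$Jp=(p,\Delta p)$. Since $J$ is unbounded, Theorem~\ref{radial} shows that $B$ is not
$(E,p)$-radial for any $p$. On the other hand, $\cX_c$ is the graph of $\Delta$, and
the classical solutions $(e^{2t\Delta}p,e^{2t\Delta}\Delta p)$ have nonincreasing norm.
By Proposition~\ref{radial-sub}, $B_c$ is $E$-radial with respect to $\cX_c$ and $\cH$,
although the reconstruction is unbounded.
\end{example}

\section{Conclusion}

For a dissipative pencil, the range condition of the Lumer--Phillips theorem can be
replaced by a measurement of how far the data are from the range. The exponential
decay rate of this distance is the life span of the generalized solution, provided the
initial value lies in $\overline{ED}$. The initial values with infinite life span carry
a contraction semigroup. This requires neither a kernel condition, nor closedness of
$\ran E$, nor a Hilbert space structure. For closed $B$, the inclusion
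$\cH_\infty\subseteq\ran(E-B)$ is exactly what is needed to lift all differentiable
orbits to classical solutions.

Two restrictions remain. The forcing term has to take values in the energy space, so
inhomogeneous algebraic constraints are in general not covered. Also, our
characterization of radiality on the original spaces uses the closedness of $\ran E$.

\end{document}
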